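# A CONDUCTANCE BOUND AND THE CRITICAL ADAPTATION RATE FOR INVARIANT ADAPTIVE MCMC METHODS

Claude

*Autonomous unpublished manuscript*

We study adaptive Markov chain Monte Carlo (MCMC) samplers that tune $k$ parameters by an arbitrary rule. The kernels are assumed reversible for a common target, with Dirichlet forms that depend analytically on the parameters in a uniform sense. We prove that the conductance lower bound on mixing time survives adaptation, with a loss depending only on $k$ and the distance travelled by the parameter. For fixed $k$ and parameter steps of size $O(1/n)$, an exponentially small conductance therefore forces exponentially slow mixing.

For lazy kernels and a bounded parameter set, we show that the rate $1/n$ is critical. If the steps are at most $a/n$ with $a<1/(400k)$, the adaptive sampler has the same warm-start mixing time as its initial kernel, up to constant factors and a change of accuracy. It also converges from every absolutely continuous initial distribution whenever that kernel is irreducible, with no drift or containment condition. For large $a$ both conclusions fail, even with one parameter: adaptation can give a polynomial speed-up, and it can make the sampler transient.

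*Keywords and phrases:* adaptive Monte Carlo, conductance, containment, Dirichlet form, mixing time.

## 1. Introduction.

An adaptive MCMC sampler uses its own history to select its next transition kernel. Each kernel may preserve the target distribution $\pi$, but the process generally does not, because the kernel is correlated with the state to which it is applied. The resulting drift away from $\pi$ could be harmful, by preventing convergence. It could also be useful, by carrying the sampler through a bottleneck that no fixed kernel crosses in a practical time.

Schmidler and Woodard (2012) asked whether adaptation can turn slow mixing into rapid mixing. For samplers that resample their past, they obtained a conductance bound containing a factor that measures the drift. For samplers that tune a family of $\pi$-invariant kernels, which they call *invariant adaptive* (IAMC) methods, they noted that a general bound is harder to obtain. They used rotational symmetry to treat the algorithms of Haario et al. (2001) and Craiu et al. (2009) on a mixture of normals.

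Later work includes lower bounds for arbitrary adaptation based on the tails of $\pi$ (Brown and Rosenthal, 2024), and finite-time upper bounds for particular schemes (Pillai and Smith, 2013; Hird et al., 2026). Fort et al. (2014) computed exit times of the Wang–Landau algorithm, which adapts the target, on a three-state model. There, steps of order $1/n$ give a polynomial speed-up and steps of order $n^{-\alpha}$, $1/2\le\alpha<1$, give an exponential one. We know of no published bound that extends the conductance argument to general IAMC rules.

On the side of convergence, the standard theorems require *containment* (Roberts and Rosenthal, 2007), drift conditions (Andrieu and Moulines, 2006; Atchadé and Fort, 2010), adaptation confined to a compact set of states (Craiu et al., 2015), or boundedness in probability (Chotard, 2026). See Laitinen and Vihola (2024) for an overview. One might expect that any non-summable sequence of steps can be defeated by a chain that mixes slowly enough. We show that this is not so.

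Our results concern reversible families with $k$ parameters that satisfy an analyticity condition (Definition 2.1). Theorem 4.1 bounds the probability of crossing a bottleneck of conductance $\Phi$ in $n$ steps, while the parameter travels a distance at most $v$, by
$$e^{200k(1+v)}\sqrt{n\Phi}.$$
No assumption is made on when or why the parameter moves. For lazy kernels, fixed $k$ and a bounded parameter set, we then find three regimes.

1. With steps at most $a/n$ and $a<1/(400k)$, the drift stays bounded for all time, although the parameter may travel infinitely far. Adaptation changes the warm-start mixing time by at most a constant factor, up to a change of accuracy. Irreducibility suffices for convergence from absolutely continuous starts (Theorem 4.2 and its corollaries).
2. With steps $a/n$ and $a$ large, the warm-start mixing time can fall to $\Phi^{-C/a}$, and the exponent $1/a$ is of the best possible order. Convergence can also fail (Corollary 4.1 and Theorem 6.1).
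3. With steps $n^{-\alpha}$, $0<\alpha<1$, slow mixing can become rapid mixing (Theorem 6.1).

The main tool is a Lyapunov function for the whole family of kernels, which we construct from the Dirichlet forms. The construction combines minimal-energy majorants from potential theory (Fukushima et al., 2011), holomorphic perturbation of forms (Kato, 1966), and an iteration modelled on that of Rubio de Francia (1984).

Sections 2 and 3 give definitions. Section 4 proves the bounds, and Section 5 applies them to normal mixtures and the Potts model. Section 6 shows how they fail under faster adaptation or without reversibility. Section 7 discusses what remains open.

## 2. Adaptive MCMC Techniques.

Let $\pi$ be a probability measure on a standard Borel space $\mathcal X$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\pi)$. Let $\Theta\subset\mathbb R^k$ be convex, with Euclidean distance $|\cdot|$, and let $\{T_\theta\}_{\theta\in\Theta}$ be $\pi$-reversible Markov kernels. Their Dirichlet forms are
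$$\mathcal E_\theta(f)=\langle (I-T_\theta)f,f\rangle=\frac12\iint|f(x)-f(y)|^2\,\pi(dx)T_\theta(x,dy).$$
A kernel is *lazy* if it stays at every state with probability at least $1/2$.

### 2.1. *IAMC processes.*

An IAMC process is a sequence $(X_n,\theta_n)$ in $\mathcal X\times\Theta$, adapted to a filtration $(\mathcal F_n)$, with $\theta_0$ deterministic and
$$\Pr(X_{n+1}\in\cdot\mid\mathcal F_n)=T_{\theta_n}(X_n,\cdot).$$
The filtration may contain extra randomness and any number of parallel chains. The distance travelled by the parameter is
$$V_n=\sum_{t=1}^n|\theta_t-\theta_{t-1}|.$$
We compare the process with the Markov chain whose kernel is $T=T_{\theta_0}$, and write $\mathcal E=\mathcal E_{\theta_0}$.

### 2.2. *Regular families.*

The following condition also fixes the units in which $\theta$ is measured. For $\eta\in\Theta$ let $\mathbb D_\eta=\{z\in\mathbb C^k:\max_i|z_i-\eta_i|<1\}$.

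**Definition 2.1.** *The family is* regular *if $\theta\mapsto T_\theta(x,\cdot)$ is continuous in total variation for every $x$, and for every $\eta\in\Theta$ there is a holomorphic map $z\mapsto T_z$, from $\mathbb D_\eta$ to the bounded operators on complex $L^2(\pi)$, which agrees with the given kernels on $\Theta\cap\mathbb D_\eta$ and satisfies*
$$|\langle(T_z-T_\eta)f,g\rangle|\le\tfrac12\sqrt{\mathcal E_\eta(f)\mathcal E_\eta(g)}\qquad\text{for all }f,g.\tag{1}$$

Applying the Schwarz lemma along short pieces of a segment gives
$$\mathcal E_{\theta'}(f)\le e^{|\theta-\theta'|/2}\mathcal E_\theta(f),\qquad\theta,\theta'\in\Theta.\tag{2}$$
Regularity is preserved when each $T_\theta$ is replaced by $(I+T_\theta)/2$.

*Mixtures and random scans.* Let $T_\theta=\int p_\theta(u)S_u\,du$, where the $S_u$ are arbitrary $\pi$-reversible kernels and the integral may be a sum. By Cauchy–Schwarz, the family is regular if the weights extend holomorphically with
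$$|p_z(u)-p_\eta(u)|\le\tfrac12p_\eta(u),\qquad z\in\mathbb D_\eta.\tag{3}$$
This holds for the selection probabilities $p_\theta(i)=e^{\theta_i/6}/\sum_{j=1}^ke^{\theta_j/6}$. On a countable space it likewise suffices that each off-diagonal transition probability satisfy (3).

*Randomized step sizes.* Let $S_u$ be any reversible sampler with step size $e^u$, such as random-walk, Langevin or Hamiltonian Metropolis. Draw $u$ at each iteration from $p_\theta(u)\propto1/\cosh(u-\theta/4)$. Since $|\cosh(s+w)/\cosh s-1|\le e^{|w|}-1$ for real $s$, condition (3) holds for every target and dimension.

*Normal proposals.* Let $\pi$ have a quasi-concave density on $\mathbb R^d$. Consider Metropolis kernels with increment density $q_\Sigma=N_d(0,\Sigma)$, with $\Sigma$ in a compact convex set of positive definite matrices. Splitting each jump at its midpoint gives $\mathcal E_{4\Sigma}\le4\mathcal E_\Sigma$. A small complex perturbation of $\Sigma$, of size $\delta$, changes $q_\Sigma$ by at most $C\delta q_{4\Sigma}$. The family is therefore regular when $\theta$ is a sufficiently large multiple of $\Sigma$, depending on $d$ and the set.

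## 3. Mixing Times.

Let $\pi_n$ be the law of $X_n$. A $\pi$-null set $N$ has $T_\theta(x,N)=0$ for almost every $x$, simultaneously for a countable dense set of $\theta$, and hence for all $\theta$ in a regular family. Thus $\pi_0\ll\pi$ implies $\pi_n\ll\pi$, and we then write $f_n=d\pi_n/d\pi$.

The mixing time is
$$\tau_\epsilon=\sup_{\pi_0}\min\{n\ge1:\|\pi_{n'}-\pi\|_{\rm TV}\le\epsilon\ \text{ for all }n'\ge n\}.$$
Restricting the supremum to $\pi_0\le2\pi$ defines the *warm-start* mixing time $\bar\tau_\epsilon$. The corresponding quantities for $T$ are $\tau^*_\epsilon$ and $\bar\tau^*_\epsilon$, and we put
$$\Delta(m)=\sup_{\mu\le2\pi}\|\mu T^m-\pi\|_{\rm TV}.$$
Mixing is *rapid* if $\tau_\epsilon$ is polynomially bounded in the problem size $d$ for each $\epsilon$. It is *slow* if $\tau_{1/4}$ grows at least exponentially.

For $0<\pi(A)<1$, define the hitting time and conductance by
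$$H_A=\min\{n:X_n\in A\},\qquad\Phi_T(A)=\frac{\int_A\pi(dx)T(x,A^c)}{\pi(A)\pi(A^c)}=\frac{\mathcal E(1_A)}{\pi(A)\pi(A^c)},$$
and let $\Phi_T=\inf_A\Phi_T(A)$. We write $\pi|_A$ for $\pi$ conditioned on $A$.

## 4. Bounds for IAMC Processes.

Throughout this section the family is regular and $\lambda=100k$. The next proposition, proved in Appendix A, supplies the Lyapunov function $U_\theta$. Its essential feature is that the dependence on $\theta$ is controlled pointwise in $x$, although (1) is only an integrated condition.

**Proposition 4.1.** *Let $\kappa>0$ and $0\le g\in L^2(\pi)$. There are nonnegative functions $g_\theta,U_\theta$ such that, outside one $\pi$-null set, for all $\theta,\theta'\in\Theta$ and with $s=|\theta-\theta'|$:*

(a) $|g_\theta-g|\le U_\theta$;

(b) $T_\theta g_\theta\le g_\theta+\kappa U_\theta$ *and* $T_\theta U_\theta\le(1+\kappa)U_\theta$;

(c) $|g_{\theta'}-g_\theta|\le(e^{\lambda s}-1)U_\theta$ *and* $U_{\theta'}\le e^{\lambda s}U_\theta$.

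*Moreover,*
$$\mathcal E_\theta(U_\theta)+\kappa\|U_\theta\|_2^2\le e^{34k}\mathcal E_\theta(g).\tag{4}$$

**Lemma 4.1.** *Let $\pi_0\ll\pi$, and take $\kappa=1/\ell$ in Proposition 4.1 for an integer $\ell\ge1$. Let $\sigma$ be a stopping time with $m\le\sigma\le m+\ell$, and let $v\ge0$ be a constant such that $V_t-V_m\le v$ for $m\le t<\sigma$. Then*
$$E[g(X_\sigma)\mid\mathcal F_m]\le g(X_m)+9e^{2\lambda v}U_{\theta_m}(X_m).$$

**Proof.** When $\sigma>m$, redefine $\theta_\sigma=\theta_{\sigma-1}$, which does not affect $X_\sigma$. For $m\le t\le\sigma$ put
$$b_t=(1+2\kappa)^{m+\ell-t}e^{2\lambda(v-V_t+V_m)}\ge1,\qquad Z_t=g_{\theta_t}(X_t)+b_tU_{\theta_t}(X_t).$$
For $t<\sigma$ write $\theta=\theta_t$, $s=|\theta_{t+1}-\theta_t|$ and $b'=b_t/(1+2\kappa)=b_{t+1}e^{2\lambda s}$. By (c) and the inequality $2e^{\lambda s}-1\le e^{2\lambda s}$,
$$Z_{t+1}\le(g_\theta+b'U_\theta)(X_{t+1}).$$
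Since $b'\ge1$ is $\mathcal F_t$-measurable, (b) gives $E[Z_{t+1}\mid\mathcal F_t]\le Z_t$. So $Z_{t\wedge\sigma}$ is a nonnegative supermartingale. By (a), $Z_\sigma\ge g(X_\sigma)$ and $Z_m\le g(X_m)+(1+e^{2+2\lambda v})U_{\theta_m}(X_m)$. □

**Theorem 4.1.** *For any IAMC process on a regular family, any $n,m\ge1$ and any $v\ge0$, the following hold.*

(i) *If $X_0\sim\pi|_{A^c}$, then*
$$\Pr(H_A\le n,\ V_n\le v)\le e^{200k(1+v)}\sqrt{n\Phi_T(A)}.$$

(ii) *If $T$ is lazy, $f_0\in L^2(\pi)$ and $V_n\le v$ almost surely, then*
$$\|\pi_0T^m-\pi\|_{\rm TV}\le\|\pi_n-\pi\|_{\rm TV}+e^{200k(1+v)}\|f_0\|_2\sqrt{n/m}.$$

**Proof.** Apply Lemma 4.1 from time $0$ with $\ell=n$. Cauchy–Schwarz and (4) give
$$Eg(X_\sigma)\le Eg(X_0)+e^{200k(1+v)}\|f_0\|_2\sqrt{n\mathcal E(g)}.\tag{5}$$
For (i), take $g=1_A$ and let $\sigma$ be the minimum of $H_A$, $n$ and the first $t$ with $V_t>v$. Here $\|f_0\|_2^2\,\mathcal E(g)=\pi(A)\Phi_T(A)$.

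For (ii), take $\sigma=n$ and $g=T^m1_B$. The spectrum of $T$ lies in $[0,1]$, so $\mathcal E(g)\le\sup_{0\le x\le1}(1-x)x^{2m}\le1/m$. Maximizing over $B$ in (5) bounds $\|\pi_nT^m-\pi_0T^m\|_{\rm TV}$. Finally, $\|\pi_nT^m-\pi\|_{\rm TV}\le\|\pi_n-\pi\|_{\rm TV}$. □

**Corollary 4.1.** *Suppose $V_n\le a(1+\log n)$ for all $n\ge1$, as holds when $|\theta_n-\theta_{n-1}|\le a/n$. Then*
$$\tau_{1/4}\ge\left(16e^{400k(1+a)}\Phi_T\right)^{-1/(1+400ka)}.$$
*For fixed $k$ and $a$, an exponentially small $\Phi_T$ thus implies slow mixing under every such adaptation rule.*

**Proof.** Since $\Phi_T(A)=\Phi_T(A^c)$, it suffices to consider $\pi(A)\ge1/2$. Started from $\pi|_{A^c}$, the process has $\Pr(H_A\le n)\ge1/4$ at $n=\tau_{1/4}$. Apply Theorem 4.1(i). □

When $\pi(A)=1/2$, the same proof bounds $\bar\tau_{1/4}$ in terms of $\Phi_T(A)$.

### 4.1. *Adaptation below the critical rate.*

With steps $a/n$, Theorem 4.1 loses a power of $n$ however small $a$ is. For a bounded parameter set this loss disappears once $a$ is below a fixed threshold.

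**Theorem 4.2.** *Let the family be regular and lazy, with $\operatorname{diam}\Theta\le D<\infty$. Suppose $|\theta_n-\theta_{n-1}|\le\gamma_n$ for a deterministic sequence with*
$$\limsup_{n\to\infty}n\gamma_n<\frac1{400k}.$$
*There is a constant $K$, depending only on $k$, $D$ and $(\gamma_n)$, such that for $f_0\in L^2(\pi)$ and all $n,m\ge1$:*

(i) $\Pr(H_A\le n)\le K\sqrt{n\Phi_T(A)}$ *when* $X_0\sim\pi|_{A^c}$;

(ii) $\|\pi_0T^m-\pi\|_{\rm TV}\le\|\pi_n-\pi\|_{\rm TV}+K\|f_0\|_2\sqrt{n/m}$;

(iii) $\|f_n\|_2\le K\|f_0\|_2$;

(iv) $\|\pi_n-\pi\|_{\rm TV}\le K\|f_0\|_2\{\Delta(m)^{1/2}+(m/n)^{1/3}\}$.

**Proof.** We first show that for $0\le g\in L^2(\pi)$ and every stopping time $\sigma\le n$,
$$Eg(X_\sigma)\le Eg(X_0)+K\|f_0\|_2\sqrt{n\mathcal E(g)}.\tag{6}$$
There are $a<1/(400k)$ and $v_0\ge0$ such that $V_t-V_s\le v_0+a\log\frac{t+1}{s+1}$ for all $t\ge s\ge0$. For an integer $R\ge2$, set $n_j=\lfloor nR^{-j}\rfloor$. Between times $n_{j+1}$ and $n_j$ the parameter travels at most $v=v_0+a\log R$. Put
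$$L=9e^{17k+2\lambda v+\lambda D}.$$
This is a constant multiple of $R^{2\lambda a}$, and $2\lambda a<1/2$. We may therefore fix $R$ so that $4L\le\sqrt R$.

We work backwards in time, starting from $g^{(0)}=g$. While $n_j\ge1$, apply Proposition 4.1 to $g^{(j)}$ with $\kappa=1/n_j$, and set
$$G_j=9e^{2\lambda v+\lambda D}U_{\theta_0},\qquad g^{(j+1)}=g^{(j)}+G_j.$$
Since $U_\theta\le e^{\lambda D}U_{\theta_0}$, Lemma 4.1 on the event $\{\sigma>n_{j+1}\}$, together with $G_j\ge0$ on its complement, gives
$$Eg^{(j)}(X_{\sigma\wedge n_j})\le Eg^{(j+1)}(X_{\sigma\wedge n_{j+1}}).$$
By (4), $\mathcal E(g^{(j+1)})^{1/2}\le2L\,\mathcal E(g^{(j)})^{1/2}$, and hence
$$\|G_j\|_2\le L\sqrt{n_j}\,(2L)^j\mathcal E(g)^{1/2}\le2^{-j}L\sqrt{n\mathcal E(g)}.$$
Summing over $j$ until $n_j=0$ proves (6). Parts (i) and (ii) follow as in Theorem 4.1. Parts (iii) and (iv) are deduced from (6) in Appendix B. □

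The proof explains the threshold. Going backwards, each block multiplies the energy by a factor determined by the adaptation, and divides the remaining time by $R$. Below the threshold the second effect is the stronger.

**Corollary 4.2.** *Under the conditions of Theorem 4.2 there are $c,C>0$, depending only on $k$, $D$ and $(\gamma_n)$, such that $\tau_{1/4}\ge c/\Phi_T$ and, for $0<\epsilon<1/2$,*
$$c\,\epsilon^2\,\bar\tau^*_{2\epsilon}\ \le\ \bar\tau_\epsilon\ \le\ C\epsilon^{-3}\,\bar\tau^*_{c\epsilon^2}.$$

**Proof.** The first bound follows from (i) as in Corollary 4.1. For the others, use (ii) with $n=\bar\tau_\epsilon$ and (iv) with $m=\bar\tau^*_{c\epsilon^2}$, noting that $\|f_0\|_2^2\le2$. □

**Corollary 4.3.** *Under the conditions of Theorem 4.2, let $T$ be $\pi$-irreducible. For every $\pi_0\ll\pi$ we have $\|\pi_n-\pi\|_{\rm TV}\to0$, and $n^{-1}\sum_{t=1}^nh(X_t)\to\int h\,d\pi$ in mean square for every bounded measurable $h$.*

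The proof is in Appendix B. The chain $T$ may converge arbitrarily slowly, and $\theta_n$ need not converge.

## 5. Examples of Slow Mixing.

### 5.1. *A mixture of normals.*

Fix $\mu,\sigma_1,\sigma_2>0$ and let
$$\pi=\tfrac12N_d(-\mu\mathbf 1_d,\sigma_1^2I_d)+\tfrac12N_d(\mu\mathbf 1_d,\sigma_2^2I_d).$$

**Corollary 5.1.** *Random-walk Metropolis with isotropic normal proposals and the randomized step size of Section 2.2 is slowly mixing for this target under every rule with $V_n\le a(1+\log n)$, for any fixed $a$.*

**Proof.** Let $A=\{\sum_ix_i>0\}$ and $F=\{|x|\le\rho\sqrt d,\ |\sum_ix_i|\ge\mu d/2\}$. Then $\pi(A)\to1/2$, and $\pi(F^c)$ is exponentially small for a large constant $\rho$.

Consider a proposal of scale $s$ from a point of $F\setminus A$. If $s\ge2\rho$, a volume bound shows that it lands in $F$ with probability at most $(e/4)^{d/2}$. If $s<2\rho$, it lands in $F\cap A$ with probability at most $e^{-\mu^2d/(8\rho^2)}$. Transitions starting or ending in $F^c$ carry stationary flow at most $2\pi(F^c)$. So $\Phi_T(A)$ is exponentially small, and Corollary 4.1 applies. □

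### 5.2. *The mean-field Potts model.*

Consider the ferromagnetic model with $d$ sites, $q\ge3$ colors and a fixed interaction strength above the critical value. Single-site Metropolis dynamics has exponentially small conductance (Woodard et al., 2009). Divide the sites into $k$ blocks and adapt the block selection probabilities as in Section 2.2, starting from the uniform scan. Corollary 4.1 gives the following.

**Corollary 5.2.** *If $V_n\le a(1+\log n)$ with $a\ge1$, this sampler has $\tau_{1/4}\ge c\exp\{cd/(ka)\}$, where $c>0$ depends only on $q$ and the interaction strength.*

## 6. Sharpness of the Bounds.

The examples in this section use a ladder whose even and odd rungs are favored in turn. This mechanism appears in Łatuszyński et al. (2013) and Amir et al. (2020), with parameters that change quickly. To operate it with steps $a/n$, we add a second coordinate that slows the chain down in step with the adaptation.

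**Theorem 6.1.** *For each $\epsilon\in(0,1)$ there is a constant $C$ such that the following hold for all $a\ge C$ and $0<\alpha<1$. In each case the kernels are lazy and irreducible and form a regular family on $\Theta=[0,9]$.*

(i) *On a countable space, there is an IAMC process with steps at most $a/n$ which, from every initial state, eventually leaves every finite set with probability at least $1-\epsilon$.*

(ii) *For all large $d$ there is a finite example with steps at most $a/n$ and $\bar\tau_\epsilon\le e^{Cd/a}$, although some set $A$ with $\pi(A)=1/2$ has $\Phi_{T_\theta}(A)\le2^{-d/4}$ for every $\theta$.*

(iii) *There are finite examples with steps at most $n^{-\alpha}$ that are rapidly mixing, although $\Phi_{T_\theta}\le2^{-d}$ for every $\theta$.*

Thus Corollaries 4.2 and 4.3 fail for large $a$, and the exponent in the warm-start form of Corollary 4.1 has the right order in $a$. Reversibility cannot be dropped either.

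**Proposition 6.1.** *There are one-parameter families of $\pi$-invariant, non-reversible kernels on finite spaces, with transition probabilities satisfying (3), that have the following property. A set $A$ with $\pi(A)=1/2$ has conductance at most $2^{-d}$ under every kernel. Yet for $N=10d^{15}$ and large $d$, an adaptive process started from $\pi|_{A^c}$ has $V_N\le160/d$ and $\Pr(H_A\le N)\ge1/3$.*

Both results are proved in Appendix C.

## 7. Conclusions.

For regular families with a fixed number of parameters and steps $O(1/n)$, adaptation cannot remove an exponential bottleneck. For lazy kernels on a bounded parameter set, steps $o(1/n)$ leave both the validity and the warm-start mixing time essentially as they were. A large constant in front of $1/n$ is enough to change both.

Some limitations remain. The critical constant is located only between $1/(400k)$ and a large absolute constant. The constants in Theorem 4.2 grow quickly with $k$ and $D$, so the theorem does not deny the practical value of tuning. Theorem 4.1(i) says nothing once $k(1+V_n)$ is comparable to $\log(1/\Phi_T(A))$. In particular, it does not replace the symmetry argument of Schmidler and Woodard (2012) for full covariance adaptation in high dimension. We also do not know how far analyticity can be weakened.

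## APPENDIX A: PROOF OF PROPOSITION 4.1

Write
$$M_z=(1+\kappa)I-T_z,\qquad\|f\|_\theta^2=\langle M_\theta f,f\rangle=\mathcal E_\theta(f)+\kappa\|f\|_2^2,$$
and $B_\eta=\{\theta\in\Theta:|\theta-\eta|\le1/4\}$. By (2), $\|f\|_{\theta'}\le e^{|\theta-\theta'|/4}\|f\|_\theta$. By (1),
$$M_z=M_\eta^{1/2}(I-Q_z)M_\eta^{1/2},\qquad\|Q_z\|\le\tfrac12,\qquad z\in\mathbb D_\eta.\tag{7}$$
The construction has countably many steps, and we discard a null set at each.

**Lemma A.1.** *Let $F:\mathbb D_\eta\to L^2(\pi)$ be holomorphic with $\|F_z\|_\eta\le b$. There are a function $S\ge0$ with $\|S\|_\eta\le b$ and versions of the $F_\theta$ such that, pointwise,*
$$|F_\theta|\le\tfrac43S,\qquad|F_\theta-F_{\theta'}|\le\tfrac43|\theta-\theta'|S,\qquad\theta,\theta'\in B_\eta.$$
*The same holds with $\|\cdot\|_2$ in place of $\|\cdot\|_\eta$.*

**Proof.** Expand $F_z=\sum_\alpha c_\alpha(z-\eta)^\alpha$ over multi-indices. Parseval's identity on tori with radii increasing to $1$ gives $\sum_\alpha\|c_\alpha\|_\eta^2\le b^2$. Put $S=(\sum_\alpha|c_\alpha|^2)^{1/2}$. Since
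$$|S(x)-S(y)|^2\le\sum_\alpha|c_\alpha(x)-c_\alpha(y)|^2,$$
we have $\|S\|_\eta\le b$.

For $t,t'\in\mathbb R^k$ of norm at most $1/4$, each monomial of degree $m$ in $t$ is an entry of $t^{\otimes m}$. Hence $\sum_\alpha t^{2\alpha}\le16/15$ and
$$\sum_\alpha(t^\alpha-t'^\alpha)^2\le|t-t'|^2\sum_{m\ge1}m^216^{1-m}\le\tfrac{16}9|t-t'|^2.$$
Define $F_\theta(x)$ by the power series wherever $S(x)<\infty$, and apply Cauchy–Schwarz. The argument for $\|\cdot\|_2$ is the same. □

**Lemma A.2.** *For $\eta\in\Theta$ and $0\le\varphi\in L^2(\pi)$ there are functions $u_\theta$, $\theta\in B_\eta$, with*
$$u_\theta\ge\varphi,\qquad M_\theta u_\theta\ge0\ \text{ a.e.},\qquad|u_{\theta'}-u_\theta|\le8|\theta-\theta'|u_\theta,\qquad\|u_\theta\|_\eta\le4\|\varphi\|_\eta.$$

**Proof.** Let $h$ minimize $\|\cdot\|_\eta$ over the closed convex set $\{h\ge\varphi\}$ in real $L^2(\pi)$. Adding a nonnegative function to $h$ cannot decrease its norm, so $\nu=M_\eta h\ge0$. Put $h_z=M_z^{-1}\nu$. By (7),
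$$\|h_z-h\|_\eta\le\|h\|_\eta\le\|\varphi\|_\eta.$$
Lemma A.1, applied to $h_z-h$, gives $\varphi'\ge0$ with $\|\varphi'\|_\eta\le\|\varphi\|_\eta$ and
$$|h_\theta-h_{\theta'}|\le\tfrac43|\theta-\theta'|\varphi',\qquad h_\theta\ge\varphi-\tfrac13\varphi'\qquad\text{on }B_\eta.$$

Now iterate. Set $\varphi_0=\varphi$ and $\varphi_{j+1}=\varphi_j'$, and let $h^{(j)}_\theta$ be the functions built from $\varphi_j$. Define
$$u_\theta=\sum_{j\ge0}2^{-j}h^{(j)}_\theta,\qquad\psi=\sum_{j\ge0}2^{-j}\varphi_{j+1}.$$
These series converge in $L^2(\pi)$, and for almost every $x$ they converge uniformly in $\theta$. We have
$$u_\theta\ge\varphi+\tfrac12\psi-\tfrac13\psi=\varphi+\tfrac16\psi,\qquad|u_{\theta'}-u_\theta|\le\tfrac43|\theta-\theta'|\psi\le8|\theta-\theta'|u_\theta.$$
The remaining claims follow from $M_\theta h^{(j)}_\theta\ge0$ and $\|h_\theta^{(j)}\|_\eta\le2\|\varphi\|_\eta$. □

**Proof of Proposition 4.1.** Let $\mathcal N$ be a maximal $1/8$-separated subset of $\Theta$. For $\eta,\eta'\in\mathcal N$ write $\eta'\sim\eta$ if $|\eta-\eta'|\le3/8$. By comparing volumes, each $\eta$ has at most $7^k$ such neighbors, including itself. Put $\beta(\theta)=\mathcal E_\theta(g)^{1/2}$.

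*Step 1: smoothing $g$.* Let $g_z=\kappa M_z^{-1}g$. The Neumann series shows that $g_\theta\ge0$ for $\theta\in\Theta$, and
$$T_\theta g_\theta=g_\theta+\kappa(g_\theta-g).\tag{8}$$
Since $g-g_z=M_z^{-1}(I-T_z)g$, (1) and (7) give $\|g-g_z\|_\eta\le3\beta(\eta)$ on $\mathbb D_\eta$. Lemma A.1 yields functions $s^\eta$ with $\|s^\eta\|_\eta\le4\beta(\eta)$ and
$$|g_\theta-g|\le s^\eta,\qquad|g_\theta-g_{\theta'}|\le|\theta-\theta'|s^\eta\qquad\text{on }B_\eta.\tag{9}$$
Off a null set, the versions from overlapping balls agree on a countable dense set of parameters, and hence on the whole overlap.

*Step 2: making neighboring majorants comparable.* Let $\delta=7^{-k}/10$. Define $u^{\eta,0}$ by applying Lemma A.2 at $\eta$ to $s^\eta$. Define $u^{\eta,j+1}$ by applying it to $\delta\sum_{\eta'\sim\eta}u^{\eta',j}_{\eta'}$. Since $4\delta7^ke^{3/16}\le1/2$, induction using (2) gives
$$\|u^{\eta,j}_\theta\|_\eta\le16\cdot2^{-j}\beta(\eta).$$
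So $W^\eta_\theta=\sum_ju^{\eta,j}_\theta$ satisfies $\|W^\eta_\theta\|_\eta\le32\beta(\eta)$ and $M_\theta W^\eta_\theta\ge0$. It also satisfies $|W^\eta_{\theta'}-W^\eta_\theta|\le8|\theta-\theta'|W^\eta_\theta$, and
$$W^\eta_\theta\le3W^\eta_\eta,\qquad W^\eta_\theta\ge s^\eta+\delta\sum_{\eta'\sim\eta}W^{\eta'}_{\eta'},\qquad\theta\in B_\eta.\tag{10}$$

*Step 3: patching.* Let $b=8\log(1+3/\delta)\le43k$ and $\chi(r)=(e^{b(1/4-r)}-1)_+$. Then $\chi(1/8)=3/\delta$, and $|\chi'|\le b(\chi+1)$ on $[0,1/4]$. Define
$$U_\theta=\sum_{\eta\in\mathcal N:\ \theta\in B_\eta}\chi(|\theta-\eta|)\,W^\eta_\theta.$$
Given $\theta$, choose $\eta\in\mathcal N$ within distance $1/8$. Every $\eta'$ with $\theta\in B_{\eta'}$ is a neighbor of $\eta$, so (10) gives
$$U_\theta\ge\frac3\delta W^\eta_\theta\ge s^\eta+\sum_{\eta':\ \theta\in B_{\eta'}}W^{\eta'}_\theta.$$
Together with (9), this proves (a). It also shows that the local Lipschitz constants of $g_\theta$ and $U_\theta$ at $\theta$ are at most $U_\theta$ and $(8+2b)U_\theta\le\lambda U_\theta$, respectively. Integrating along a segment proves (c). Next,
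$$\|U_\theta\|_\theta\le7^ke^{b/4}\cdot32e^{1/8}\beta(\theta)\le e^{17k}\beta(\theta),$$
which is (4).

Finally, (8), (a) and $M_\theta U_\theta\ge0$ give (b) almost everywhere for each fixed $\theta$. So (b) holds off one null set for a countable dense set of $\theta$. The functions are nonnegative and pointwise continuous in $\theta$, and the kernels are continuous in total variation. Fatou's lemma therefore extends (b) to all $\theta$. □

## APPENDIX B: PROOF OF THEOREM 4.2(iii)–(iv) AND COROLLARY 4.3

Here $K$ may change from line to line and depends only on $k$, $D$ and $(\gamma_n)$. We use the theorem of Crouzeix and Palencia (2017): for a bounded Hilbert space operator $S$ and a polynomial $p$,
$$\|p(S)\|\le(1+\sqrt2)\sup_{\|f\|=1}|p(\langle Sf,f\rangle)|.$$

Let $z\in\mathbb D_\eta$ and $\|f\|_2=1$. Laziness gives $x=\mathcal E_\eta(f)\in[0,1]$. By (1), $w=\langle T_zf,f\rangle$ lies within $x/2$ of $1-x$, so $|1-w|\le3(1-|w|)$. Therefore $\|T_z^s\|\le3$ and $\|(I-T_z)T_z^s\|\le9/s$ for $s\ge1$. Since $\mathcal E_\eta(\varphi)\le2|\langle(I-T_z)\varphi,\varphi\rangle|$, we obtain
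$$\|T_z^sh\|_2\le3\|h\|_2,\qquad\mathcal E_\eta(T_z^sh)\le54\|h\|_2^2/s.\tag{11}$$
The same bounds hold for the adjoint $T_z^*$.

Let $h$ be bounded, so that $T_\theta^sh(x)$ is continuous in $\theta$. Apply Lemma A.1 with $\kappa=1/s$ at each point of $\mathcal N$, which is now finite, and add the resulting functions. This gives $S_s$ such that, for all $\theta,\theta'\in\Theta$,
$$|T_\theta^sh|\le S_s,\qquad|T_\theta^sh-T_{\theta'}^sh|\le|\theta-\theta'|S_s,\qquad\|S_s\|_2^2+s\mathcal E(S_s)\le K\|h\|_2^2.$$
For $1\le\ell\le\lceil n/2\rceil$, telescoping gives
$$E[h(X_n)\mid\mathcal F_{n-\ell}]=T^\ell_{\theta_{n-\ell}}h(X_{n-\ell})+\sum_{s=1}^{\ell-1}E\left[(T^s_{\theta_{n-s}}h-T^s_{\theta_{n-s-1}}h)(X_{n-s})\,\middle|\,\mathc F_{n-\ell}\right].$$
As $\gamma_t\le K/t$, it follows that
$$E\big|E[h(X_n)\mid\mathcal F_{n-\ell}]\big|\le E\sup_\theta|T_\theta^\ell h(X_{n-\ell})|+K\frac{\ell-1}n\|h\|_2\max_{t<n}\|f_t\|_2.\tag{12}$$

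*Proof of (iii).* Take $\ell=\lceil\delta n\rceil$ with $0<\delta\le1/2$. By (6) with $g=S_\ell$, the first term on the right of (12) is at most $K\delta^{-1/2}\|f_0\|_2\|h\|_2$. Taking the supremum over bounded $h$ with $\|h\|_2\le1$ gives
$$\|f_n\|_2\le K\delta^{-1/2}\|f_0\|_2+K\delta\max_{t<n}\|f_t\|_2.$$
Fix $\delta$ with $K\delta\le1/2$ and use induction on $n$.

*Proof of (iv).* The spectral theorem gives $\|(I-T^m)\varphi\|_2^2\le m\mathcal E(\varphi)$. By (2) and the adjoint version of (11),
$$\|T_z^\ell(I-T^m)\|=\|(I-T^m)(T_z^*)^\ell\|\le K\sqrt{m/\ell}.$$
Hence $\|T_z^\ell h\|_2\le3\|T^mh\|_2+K\sqrt{m/\ell}\,\|h\|_2$. The $L^2$ form of Lemma A.1 bounds $\|\sup_\theta|T_\theta^\ell h|\|_2$ by $K$ times this quantity. With (12) and (iii), we get
$$E\big|E[h(X_n)\mid\mathcal F_{n-\ell}]\big|\le K\|f_0\|_2\left\{\|T^mh\|_2+\left(\sqrt{m/\ell}+\ell/n\right)\|h\|_2\right\}.\tag{13}$$

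Take $h=1_B-\pi(B)$ and $\varphi=\operatorname{sign}(T^mh)$. Testing against the density $1+\frac12(\varphi-\int\varphi\,d\pi)\le2$ shows that
$$\|T^mh\|_2^2\le\int|T^mh|\,d\pi\le2\Delta(m).$$
For $m\le n/8$, the choice $\ell=\lceil m^{1/3}n^{2/3}\rceil$ proves (iv). For $m>n/8$ the claim is trivial once $K\ge2$. □

*Proof of Corollary 4.3.* By conditioning on $\{f_0(X_0)\le b\}$ and letting $b\to\infty$, we may assume that $f_0$ is bounded. A lazy $\pi$-irreducible chain satisfies $\|T^m(x,\cdot)-\pi\|_{\rm TV}\to0$ for $\pi$-almost every $x$ (Tierney, 1994). Thus $\Delta(m)\to0$, and (iv) gives the first claim.

For bounded $h$ with mean zero, take $\ell=\lfloor n^{1/2}\rfloor$ and $m=\lfloor n^{1/4}\rfloor$ in (13). This gives $\max_{t\le n-\ell}|E[h(X_t)h(X_n)]|\to0$. Expanding the square of the average proves the second claim. □

## APPENDIX C: PROOFS FOR SECTION 6

### C.1. *Proof of Theorem 6.1(i).*

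Let $\mathcal X=\{(j,x)\in\mathbb Z^2:0\le4j\le x\}$ and $\pi(j,x)\propto8^j2^{-x}$, which is summable. Set $c_x(\theta)=e^{-\theta/3}$ for even $x$ and $c_x(\theta)=e^{-(9-\theta)/3}$ for odd $x$. Put $\delta=\epsilon/6$ and $p=2700/(a\delta)$, with $a$ so large that $p\le1/20$.

At $(j,x)$ the chain makes an *attempt* with probability $2^{-j-1}$, and otherwise stays put. An attempt draws $u$ uniformly on $[0,1)$ and proposes a move as follows.

| Range of $u$ | Proposal |
|---|---|
| $[0,\ c_x(\theta)/4)$ | $x\to x+1$ |
| $[1/4,\ 1/4+c_{x-1}(\theta)/2)$ | $x\to x-1$ |
| $[1-5p,\ 1-p)$ | $j\to j+1$ |
| $[1-p,\ 1)$ | $j\to j-1$ |

Other values of $u$ propose no move, and proposals leaving $\mathcal X$ are rejected. Detailed balance is immediate. Regularity follows from $e^{1/3}-1<1/2$.

The rule moves $\theta$ at the full permitted speed towards $0$ when $x$ is even, and towards $9$ when $x$ is odd. Call an attempt *prepared* if $\theta$ has reached its destination. Let attempt $i$ occur at time $t_i$, use $u_i$, and end at $(j_i,x_i)$, with $t_0=0$. Put
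$$\zeta_i=1\{u_i<1/4\}-1\{1/4\le u_i<11/40\},\qquad E\zeta_i=0.225.$$
Since $e^{-3}<1/20$,
$$x_i-x_{i-1}\ge\zeta_i-1\{\text{attempt }i\text{ is unprepared}\}.\tag{14}$$

Represent the waiting times as $t_{i+1}-t_i=\lceil-Y_i/\log(1-2^{-j_i-1})\rceil$, with independent standard exponential variables $Y_i$. Then
$$2^{j_i}Y_i\le t_{i+1}-t_i\le2^{j_i}(1+2Y_i).$$
Extend the i.i.d. pairs $(Y_i,u_i)$ to $i\in\mathbb Z$, and let $\xi_i$ be the change in $j$ proposed by $u_i$. Define the stationary sequences
$$Z_i=\sum_{l<i}(1+2Y_l)2^{-(\xi_{l+1}+\cdots+\xi_i)},\qquad R_i=1\{Y_i<18Z_i/a\}.$$
Since $E2^{-\xi_i}=1-p$, we have $EZ_i\le3/p$ and $ER_i\le54/(ap)=\delta/50$.

Suppose that no proposal to increase $j$ has been rejected through attempt $i\ge1$. Then $t_i\le2^{j_i}Z_i$. If also $R_i=0$, then $t_{i+1}/t_i\ge1+18/a$. The parameter can travel at least $a\log(t_{i+1}/t_i)\ge9$ between the two attempts, so attempt $i+1$ is prepared.

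Let $N_m$ count the proposals to increase $j$ among the first $m$ attempts. By the maximal ergodic inequality and the strong law, there is $m_0=m_0(\delta)$ such that each of the following three events has probability at least $1-\delta$:
$$\sum_{i=1}^mR_i\le\frac m{50}\ \ \forall m,\qquad N_m\le\frac{4pm}\delta\ \ \forall m,\qquad\sum_{i=1}^m\zeta_i-1-\frac m{50}\ge\frac m5\ \ \forall m\ge m_0.$$
Take $a$ so large that $4p/\delta<\min(1/m_0,1/40)$.

We claim that on these events no proposal to increase $j$ is rejected. If the first rejection occurred at attempt $m$, then $N_m\ge1$, so $m>m_0$. By (14), $x_{m-1}\ge x_0+(m-1)/5$. But then
$$4(j_{m-1}+1)\le4j_0+4N_m\le x_0+m/10\le x_{m-1},$$
so the proposal lies in $\mathcal X$, a contradiction. With probability at least $1-3\delta$, therefore,
$$x_m\ge x_0+m/5\quad(m\ge m_0),\qquad j_m\le j_0+4pm/\delta\quad(m\ge0).\tag{15}$$
This proves (i). □

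### C.2. *Proof of Theorem 6.1(ii)–(iii).*

Restrict the space to $j\le J$ and $x\le d$, and attach a sign that is uniform and independent under $\pi$. A proposal from $x=d$ to $d+1$ now resamples the sign uniformly. Let $A$ be the set where the sign is positive. Then
$$\Phi_{T_\theta}(A)\le\pi(x=d)/8\le2^{-d/4},$$
and the bound is $2^{-d}$ when $J=0$.

We need a mixing bound for the $(j,x)$ chain at a fixed $\theta$. Join $(j,x)$ to $(0,0)$ by first decreasing $j$ and then $x$. There are $O(d^2)$ such paths, each of length at most $2d$. Every edge on the path from $(j,x)$ carries stationary flow at least a constant times $p16^{-J}\pi(j,x)$. Cauchy–Schwarz along the paths bounds the relaxation time by $O(d^316^J/p)$. Since $\log(1/\min\pi)=O(d)$, this chain mixes to fixed accuracy in $O(d^416^J/p)$ steps, uniformly in $\theta$ and the starting point.

For (ii), choose $j_*=j_*(\delta)$ so that every $\pi_0\le2\pi$ gives $\{j\le j_*\}$ probability at least $1-\delta$. This is possible because the marginal of $j$ is at most $2^{1-j}$. Set
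$$J=\lceil j_*+20p(d+1)/\delta\rceil,\qquad N=\lceil5(d+1)2^{J+1}/\delta\rceil.$$
Use the rule of Section C.1 until time $N$, and then freeze $\theta$.

By (15), the sign is resampled within $5(d+1)$ attempts with probability at least $1-4\delta$. By Markov's inequality, these attempts occur by time $N$ with probability at least $1-\delta$. The rule ignores the sign, so after a resampling the process can be coupled to a copy whose sign is independent and uniform throughout. After $O(d^416^J/p)$ further steps, the distance from $\pi$ is therefore at most $6\delta=\epsilon$, and remains so. Since $J=O(d/a)$ for large $d$, this proves (ii).

For (iii), take $J=0$, omit the $j$ moves, and make attempts with probability $r=d^{-1/(1-\alpha)}$. Move $\theta$ at speed $n^{-\alpha}$ until $N=\lceil10d/r\rceil$, and then freeze it. Before time $N$, any attempt after the first is prepared unless the preceding wait is shorter than $9N^\alpha$. This has probability at most $9rN^\alpha=O(d^{\alpha-1})$.

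With probability tending to one, the first $6d$ attempts occur by time $N$, and by (14) one of them resamples the sign. The path argument shows that the frozen $x$ chain then mixes in $O(d^3/r)$ steps. These bounds hold from every initial state, which proves (iii). □

### C.3. *Proof of Proposition 6.1.*

Take the signed ladder with $J=0$ and attempt probability $r=d^{-14}$. Add a coordinate $y$ on a cycle of length $4d^8$. The ladder moves with parameter value $0$ when $y$ is in one half of the cycle, and with value $9$ when $y$ is in the other. At the same time, $y$ independently moves by $\pm1$ with probabilities $(1\pm\theta/4)/2$, where now $\theta\in[-1,1]$. Every kernel preserves the product of the ladder distribution and the uniform distribution. Condition (3) and the conductance bound are immediate.

Divide time into rounds of length $m=d^{12}$, and use $\theta=0$ in the first. At the start of each later round, let $w$ be the shortest displacement from $y$ to the center of the half that prepares the next attempt. Use $\theta=4w/m$ throughout that round. Then $|\theta|\le8d^{-4}$, and over $10d^3$ rounds we have $V_N\le160/d$.

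By Hoeffding's inequality, with probability tending to one, $y$ stays at distance less than $d^8/2$ from its conditional mean path in every round. On this event, an attempt is prepared whenever the preceding wait exceeds $3m$. A wait fails to do so with probability at most $3mr=3d^{-2}$. Thus, with probability tending to one, the first $6d$ attempts are all prepared and occur by time $N$. By (14) the sign is then resampled with probability tending to one, so $\Pr(H_A\le N)\ge1/2-o(1)$. □
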